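# A SHARP CONVERGENCE THRESHOLD FOR THE EXTENDED KALMAN FILTER ON UNDERDETERMINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the extended Kalman filter, cycled through $r\ge2$ nonlinear equations in $n>r$ unknowns, has bounded iterates. We assume global Lipschitz conditions and that, in some fixed linear coordinates, the squared singular values of the Jacobian lie in $[1,K]$ everywhere. Steepest descent then converges for every $K$. We prove that the filter without forgetting converges on all such problems, from all initializations, if and only if $K\le 2+1/(r-1)$. Up to this threshold, the residual after $k$ cycles is $O(1/k)$. Above it, the residual is $O(k^{-\gamma})$ and the iterates are $O(k^{1/2-\gamma})$, where $\gamma=r/(1+(r-1)K)$. Smooth examples, which diverge from an open set of starting points, show that both exponents are optimal. Except possibly for the borderline value, the same threshold holds under mild monotone forgetting with a large initial information matrix.

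**Key words.** least squares, extended Kalman filter, underdetermined systems, lower bounds

**AMS subject classifications.** 90C30, 65K10, 93E11

## 1. Introduction.

Our subject is the problem

$$\text{minimize}\quad f(x)=\tfrac12\|g(x)\|^2=\tfrac12\sum_{i=1}^m\|g_i(x)\|^2,\qquad x\in\Re^n, \tag{1}$$

where the data blocks $g_1,\dots,g_m$ have $r$ scalar components in total and $2\le r<n$. There are thus more parameters than measurements, as in the training of an overparameterized neural network. We denote by $J(x)$ the $r\times n$ Jacobian of $g$ and by $J_i(x)$ that of $g_i$. A prime denotes transposition, norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

The extended Kalman filter (EKF) treats (1) one block at a time and may discount old blocks by a forgetting factor [Dav76]. Ljung [Lju79] analyzed it under stochastic assumptions. Pappas [Pap82], as reported in [Ber96], proved local convergence to a nonsingular zero of $g$, with ratio $\lambda^m$ for a constant forgetting factor $\lambda<1$.

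Bertsekas [Ber96, Proposition 2] proved that all limit points are stationary if the gradients $J_i'g_i$ are Lipschitz continuous, the $J_i$ have full rank, the forgetting factors approach 1 at the rate $O(1/k)$, and the iterates are bounded. His proof uses rank $n$ to make all eigenvalues of the information matrix grow linearly, so it does not reach the case $r<n$. He also singles out the boundedness hypothesis as a weakness.

Later work modifies the method, by an adaptive stepsize [MYF03], [GOP15] or by storing one linearization per block [ZLL24], and again relies on nonsingularity in all $n$ directions. Observer-theoretic results such as [Kre02] are local and require observability.

Iterates can be unbounded for a trivial reason, namely that $f$ has no minimizer. We exclude this and similar degeneracies by the following hypothesis, in which $K>1$.

ASSUMPTION A($K$). *The functions $J$ and $J_i'g_i$, $i=1,\dots,m$, are Lipschitz continuous on $\Re^n$, and there is a positive definite matrix $Q$ such that*

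$$I\preceq J(x)QJ(x)'\preceq KI\qquad\forall\,x\in\Re^n. \tag{2}$$

The matrix $Q$ makes the assumption invariant under linear changes of variables, as the EKF itself is. Hence $K$ measures how much the Jacobian varies. For example, if $\bar J$ has full row rank and $\|J(x)-\bar J\|\le\sigma_{\min}(\bar J)/6$ for all $x$, then (2) holds with $K=49/25$, however ill-conditioned $\bar J$ may be.

Conditions of this kind are standard for underdetermined problems. Under Assumption A($K$), with any $K$, steepest descent with a small constant stepsize converges linearly to a zero of $g$ along a path of finite length [OyS19, Theorem 2.1]. Gauss–Newton methods are treated under a nearly constant Jacobian in [ZMG19] and [CGH19]. One might expect the EKF also to converge for every $K$.

We show that it does not, and we locate the boundary. Let

$$K_r=2+\frac1{r-1},\qquad \gamma=\frac{r}{1+(r-1)K}, \tag{3}$$

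so that $K\le K_r$ is equivalent to $\gamma\ge1/2$. Under Assumption A($K$) we obtain the following.

- If $K\le K_r$, the EKF without forgetting converges to a zero of $g$ from every starting point and every positive definite initial matrix. The residual is $O(1/k)$.
- If $K>K_r$, its residual is $O(k^{-\gamma})$ and its iterates are $O(k^{1/2-\gamma})$. Neither exponent can be improved. Thus the iterates can escape to infinity, and the worst-case exponent of the residual jumps from $1$ to $1/2$ as $K$ crosses $K_r$.
- Suppose that the initial matrix is large and the forgetting factors are nondecreasing and close to 1. Then convergence persists for $K<K_r$, with Pappas's ratio when the factor is constant, and the divergent examples persist for $K>K_r$.

The reason is that the filter scales its steps by an average of past matrices $J'J$. Suppose the squared singular values are $1,K,\dots,K$ and the singular vectors keep turning, with the residual always in the weak direction. The current gain is then 1 and the averaged gain is $1/\gamma$, so the residual decays like $k^{-\gamma}$. If this sequence is not square summable, it can push the iterates arbitrarily far in a direction about which little information is collected.

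This differs from covariance blow-up in recursive least squares [GBB20], which requires forgetting. It also differs from the spiralling examples for gradient methods [AMA05], [BeL26], which use very flat cost functions: here $\|\nabla f\|^2$ is bounded below by a positive multiple of $f$.

Several of our tools are borrowed. The one-cycle formula follows [Ber96], the telescoping trace estimate is customary for recursive least squares (see, e.g., [GoS84]), and the associated differential equation is that of Ljung [Lju77], [Lju79]. Rotating principal axes are used against momentum methods, for time-varying costs, in [MBD20].

## 2. The EKF.

The method starts from a vector $x^0$ and a matrix $H^0=\delta\bar H$, where $\bar H\succ0$ and $\delta\ge1$. Cycle $k\ge0$ uses a factor $\lambda_k\in(0,1]$. It sets $(\psi_0,H_0)=(x^k,H^k)$, computes

$$H_i=\lambda_kH_{i-1}+\hat J_i'\hat J_i,\qquad \psi_i=\psi_{i-1}-H_i^{-1}\hat J_i'g_i(\psi_{i-1}),\qquad i=1,\dots,m,$$

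with $\hat J_i=J_i(\psi_{i-1})$, and returns $(x^{k+1},H^{k+1})=(\psi_m,H_m)$.

Discounting old data is equivalent to giving new data more weight. Put

$$w_k=(\lambda_0\cdots\lambda_k)^{-m},\qquad w_{k,i}=w_k\lambda_k^{m-i},\qquad A_{k,i}=w_{k,i}H_i,\qquad A_k=A_{k,0}.$$

Then $A_0=H^0$, $A_{k+1}=A_{k,m}$, and

$$A_{k,i}=A_{k,i-1}+w_{k,i}\hat J_i'\hat J_i,\qquad \psi_i=\psi_{i-1}-w_{k,i}A_{k,i}^{-1}\hat J_i'g_i(\psi_{i-1}). \tag{4}$$

The accumulated weight and the implicit stepsize are

$$t_k=\delta+w_0+\dots+w_{k-1},\qquad \alpha_k=\frac{w_k}{t_{k+1}}=1-\frac{t_k}{t_{k+1}}.$$

Without forgetting, $t_k=\delta+k$. For a constant $\lambda<1$, $t_k$ is of order $\lambda^{-mk}$. With $\alpha_{-1}=1/\delta$ we have $1/\alpha_k=1+\lambda_k^m/\alpha_{k-1}$. Hence, for $0<\epsilon<1$,

$$\alpha_{k-1}\le\epsilon\ \text{ and }\ \lambda_k^m\ge1-\epsilon\quad\Longrightarrow\quad\alpha_k\le\epsilon. \tag{5}$$

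Let $\Lambda_k$ be the $r\times r$ diagonal matrix that multiplies block $i$ by $\lambda_k^{(m-i)/2}$, and let $C_k$ have block rows $\lambda_k^{(m-i)/2}\hat J_i$. The normalized matrices $R_k=A_k/t_k$ satisfy

$$R_0=\bar H,\qquad R_{k+1}=(1-\alpha_k)R_k+\alpha_kC_k'C_k. \tag{6}$$

We denote by $q_k$ the smallest eigenvalue of $C_kR_{k+1}^{-1}C_k'$, and we set

$$a_k=\|g(x^k)\|,\qquad \ell_k=\max_{0\le i\le m}\|\psi_i-x^k\|,\qquad \tau_k=\operatorname{tr}(A_k^{-1}-A_{k+1}^{-1})\ge0.$$

The last quantities telescope:

$$\sum_{k\ge0}\delta\tau_k\le\operatorname{tr}\bar H^{-1}. \tag{7}$$

LEMMA 1. *Let $L$ be a Lipschitz constant of $J$ and let $c_0=4mL$. Then*

$$\|\Lambda_kg(x^{k+1})\|\le(1-\alpha_kq_k)\|\Lambda_kg(x^k)\|+c_0\ell_k^2. \tag{8}$$

*If $c_0w_k\tau_ka_k\le1$, then also $\ell_k\le2\sqrt{w_k\tau_k}\,a_k$.*

*Proof.* Let $z_j=g_j(\psi_{j-1})+\hat J_j(x^k-\psi_{j-1})$, so that $\|z_j-g_j(x^k)\|\le\frac L2\|\psi_{j-1}-x^k\|^2$. Induction on $i$ in (4) gives

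$$A_{k,i}(\psi_i-x^k)=-\sum_{j\le i}w_{k,j}\hat J_j'z_j. \tag{9}$$

If $A\succ0$ and $A_+=A+C'C$, then

$$A^{-1}-A_+^{-1}=A_+^{-1}\big(C'C+C'CA^{-1}C'C\big)A_+^{-1},$$

and therefore $\|A_+^{-1}C'\|^2\le\operatorname{tr}(A^{-1}-A_+^{-1})$. Applied to (9), this yields

$$\|\psi_i-x^k\|\le\sqrt{w_k\tau_k}\,\|(z_1,\dots,z_i)\|. \tag{10}$$

The last norm is at most $a_k+mL\max_{j<i}\|\psi_j-x^k\|^2$, so the second assertion follows by induction on $i$.

Next, $g_j(x^{k+1})$ differs from $z_j+\hat J_j(x^{k+1}-x^k)$ by at most $2L\ell_k^2$. By (9) with $i=m$, the vector $\Lambda_kg(x^{k+1})$ is thus within $2mL\ell_k^2$ of

$$(I-\alpha_kC_kR_{k+1}^{-1}C_k')\Lambda_kz,\qquad z=(z_1,\dots,z_m).$$

Since $R_{k+1}\succeq\alpha_kC_k'C_k$, the matrix in parentheses is positive semidefinite, and its norm is $1-\alpha_kq_k$. Replacing $z$ by $g(x^k)$ costs at most $mL\ell_k^2$, which proves (8). □

## 3. Convergence of the EKF.

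The first result requires no assumption on the iterates.

PROPOSITION 1. *Let Assumption A($K$) hold, let $\lambda_k=1$ for all $k$, and let $x^0$ and $H^0\succ0$ be arbitrary.*

(a) *If $K\le K_r$, then $\{x^k\}$ converges to a zero of $g$, and $\|g(x^k)\|=O(1/k)$.*

(b) *If $K>K_r$, then $\|g(x^k)\|=O(k^{-\gamma})$ and $\|x^k\|=O(k^{1/2-\gamma})$.*

The order $1/k$ is exact already for affine $g$, where $g(x^k)=(I+kJ(H^0)^{-1}J')^{-1}g(x^0)$. Forgetting accelerates the method below the threshold.

PROPOSITION 2. *Let Assumption A($K$) hold with $K<K_r$, and fix $x^0$ and $\bar H\succ0$. There exist $\epsilon>0$ and $M$ with the following property. If $H^0=\delta\bar H$ with $\delta\ge1/\epsilon$, and $\{\lambda_k\}$ is nondecreasing with $\lambda_0^m\ge1-\epsilon$, then $\{x^k\}$ converges to a zero of $g$, and $\|g(x^k)\|\le M\delta/t_k$ for all $k$.*

For the proofs we change variables so that $Q=I$. The main step is a matrix inequality. It says that $q_k$ can fall below $\gamma$ only by drawing on a bounded potential. Define

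$$\varphi(s)=\frac{\max\{0,\,K\gamma^2-1/s\}}{K-1},\qquad s>0,$$

and apply $\varphi$ to positive definite matrices through their eigenvalues.

LEMMA 2. *Let $R\succ0$ be $n\times n$, let $C$ be $r\times n$ with $I\preceq CC'\preceq KI$, and let $e\in\Re^r$ be a unit vector. Then*

$$e'CR^{-1}C'e\ \ge\ \gamma+\operatorname{tr}\big[\varphi(R)(C'C-R)\big].$$

*Proof.* We first reduce the statement to dimension $r$. Let $b=K\gamma^2$ and $M=(K-1)\varphi(R)$. Inspection of the eigenvalues shows that

$$0\preceq M\prec bI,\qquad R^{-1}\succeq bI-M,\qquad MR=M(bI-M)^{-1}.$$

Write $C=G^{1/2}U'$, where $G=CC'$ and $U'U=I$. Put $v=G^{1/2}e$, $N=U'MU\succeq0$, and $P=bI-N\succ0$. Then $e'CR^{-1}C'e\ge v'Pv$ and $\operatorname{tr}(MC'C)=\operatorname{tr}(NG)$. The function $s/(b-s)$ is nonnegative and increasing on $[0,b)$, so eigenvalue interlacing gives

$$\operatorname{tr}(MR)\ge\operatorname{tr}(NP^{-1})=b\operatorname{tr}P^{-1}-r.$$

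It is therefore enough to prove

$$Y:=(K-1)v'Pv+b\operatorname{tr}P^{-1}-r-\operatorname{tr}(NG)\ \ge\ (K-1)\gamma. \tag{11}$$

We next enlarge $G$ without changing $v$. Let $z=G^{-1}v$, $F=KI-G\succeq0$, and

$$\bar G=KI-\frac{Fzz'F}{z'Fz},$$

with $\bar G=KI$ if $Fz=0$. By the Cauchy–Schwarz inequality, $G\preceq\bar G\preceq KI$. Hence $\bar G$ has eigenvalues $s^2,K,\dots,K$ for some $s\in[1,\sqrt K]$. Moreover $\bar Gz=v$, so $v'\bar G^{-1}v=v'z=1$. Thus $v=\bar G^{1/2}\bar e$ for a unit vector $\bar e$.

The matrix $X=(I+(\sqrt K-1)\bar e\bar e')\bar G^{1/2}$ satisfies

$$X'X=\bar G+(K-1)vv',\qquad \operatorname{tr}X\ge\sqrt K\,(s+r-1).$$

Since $\operatorname{tr}(NG)\le\operatorname{tr}(N\bar G)=b\operatorname{tr}\bar G-\operatorname{tr}(P\bar G)$, we obtain

$$\begin{aligned}
Y&\ge\operatorname{tr}(XPX')+b\operatorname{tr}P^{-1}-b\operatorname{tr}\bar G-r\\
&\ge2\sqrt b\,\operatorname{tr}X-b\operatorname{tr}\bar G-r\\
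&\ge2K\gamma(s+r-1)-K\gamma^2\big(s^2+(r-1)K\big)-r\\
&=(K-1)\gamma+K\gamma(s-1)\big(2-\gamma(s+1)\big).
\end{aligned}$$

The second line holds because the squared Frobenius norm of $XP^{1/2}-\sqrt b\,P^{-1/2}$ is nonnegative, and the last line uses (3). Finally, $r\ge2$ implies $\gamma\le2/(1+K)\le2/(1+s)$. This proves (11). □

Let $T_k=t_k/\delta$. Two error terms will appear:

$$\eta_k=\|C_k-J(x^k)\|=O(1-\lambda_k^m+\ell_k),$$

$$d_k=\frac1{t_{k+1}}\Big(\delta+\sum_{j=0}^kw_j\min\{1,\ \ell_j+\dots+\ell_k\}\Big).$$

LEMMA 3. *Suppose that $\{\lambda_k\}$ is nondecreasing and $\alpha_k\le1/2$ for all $k$. There is a constant $c_1$, depending only on the problem, $K$, and $\bar H$, such that for all $k$*

$$\sum_{j<k}\alpha_jq_j\ge\gamma\log T_k-c_1-c_1\sum_{j<k}\alpha_j(\alpha_j+\eta_j), \tag{12}$$

$$q_k\ge1-c_1d_k\qquad\text{whenever }\eta_k\le1/2. \tag{13}$$

*Proof.* We have $\|C_k\|^2\le mK$, so the $R_k$ are uniformly bounded by (6). If $\eta_k\le1/2$, moving the singular values of $C_k$ to the nearest points of $[1,\sqrt K]$ produces a matrix $FC_k$ with $\|F-I\|\le2\eta_k$. Lemma 2 applied to $FC_k$ gives

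$$q_k\ge\gamma+\operatorname{tr}\big[\varphi(R_{k+1})(C_k'C_k-R_{k+1})\big]-O(\eta_k).$$

This also holds for $\eta_k>1/2$, because $q_k\ge0$ and the trace is bounded.

Let $\Phi(R)$ be the sum of $\int_0^s\varphi$ over the eigenvalues $s$ of $R$. Since $\varphi$ is continuous and nondecreasing, Klein's inequality [Car10] states that

$$\operatorname{tr}\big[\varphi(R_{k+1})(R_{k+1}-R_k)\big]\ge\Phi(R_{k+1})-\Phi(R_k).$$

By (6), $\alpha_k(C_k'C_k-R_{k+1})=R_{k+1}-R_k+O(\alpha_k^2)$. Also $\alpha_k=\log(T_{k+1}/T_k)+O(\alpha_k^2)$. Therefore

$$\alpha_kq_k\ge\gamma\log\frac{T_{k+1}}{T_k}+\Phi(R_{k+1})-\Phi(R_k)-O(\alpha_k^2+\alpha_k\eta_k).$$

Summation proves (12), since $\Phi(R_k)$ is bounded.

For (13), let $j\le k$. Any linearization point of cycle $j$ is within $2(\ell_j+\dots+\ell_k)$ of any linearization point of cycle $k$. Because $J$ is bounded and Lipschitz and $\lambda_j\le\lambda_k$,

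$$C_j'C_j\preceq C_k'C_k+O\big(\min\{1,\ell_j+\dots+\ell_k\}\big)I.$$

Averaging according to (6) gives $R_{k+1}\preceq C_k'C_k+cd_kI$ for a constant $c$. The singular values of $C_k$ are at least $1/2$, so $q_k\ge1/(1+4cd_k)$. □

*Proof of Proposition 1.* Take $\delta=1$ and $\bar H=H^0$, so that $w_k=1$ and $\alpha_k=1/(k+2)$.

We first bound the residuals. Since $\|J\|\le\sqrt K$, the vectors in (10) satisfy $\|z_j-g_j(x^k)\|\le2\sqrt K\|\psi_{j-1}-x^k\|$. The $\tau_k$ are bounded, so induction on $i$ in (10) gives

$$\ell_k=O(\sqrt{\tau_k}\,a_k). \tag{14}$$

By (9) and the Lipschitz continuity of $J_i'g_i$, we have $\nabla f(x^k)=-A_{k+1}(x^{k+1}-x^k)+O(\ell_k)$. Hence $\nabla f(x^k)'(x^{k+1}-x^k)\le O(\ell_k^2)$. As $\nabla f$ is Lipschitz,

$$f(x^{k+1})\le f(x^k)+O(\ell_k^2)\le\big(1+O(\tau_k)\big)f(x^k).$$

By (7), $\{a_k\}$ is bounded. Now (8) and (14) yield

$$a_{k+1}\le\big(1-\alpha_kq_k+O(\tau_k)\big)a_k. \tag{15}$$

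Moreover $\eta_k=O(\sqrt{\tau_k})$, so $\eta_k\to0$ and $\sum\alpha_k(\alpha_k+\eta_k)<\infty$. From (12) and (15) we obtain $a_k=O(k^{-\gamma})$.

By (7), (14), and the Cauchy–Schwarz inequality,

$$a_k=O(k^{-p})\quad\Longrightarrow\quad\sum_{j=k}^{2k}\ell_j=o(k^{1/2-p}). \tag{16}$$

If $\gamma<1/2$, summing (16) over dyadic intervals completes (b).

Let $\gamma\ge1/2$. Then the sums in (16) tend to zero. For any fixed integer $N$, the indices $j<2^{-N}k$ contribute at most $2^{-N}+o(1)$ to $d_k$, and the others contribute $o(1)$. Hence $d_k\to0$, and (13) and (15) give $a_k=O(k^{-3/4})$.

A second use of (16) gives $\sum_{j\ge k}\ell_j=O(k^{-1/4})$. So $\{x^k\}$ converges and $d_k=O(k^{-1/4})$. Since now $\sum\alpha_kd_k<\infty$, (13) and (15) give $a_k=O(1/k)$. □

*Proof of Proposition 2.* Fix $p\in(1/2,\gamma)$, and let $M\ge\max\{1,a_0\}$ and $\epsilon\le1/2$. By (5), $\alpha_j\le\epsilon$ for all $j$, so $T_{j+1}\le2T_j$ and $w_j\le2\epsilon t_j$.

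Suppose that $T_ja_j\le M$ for all $j<k$. We show that, if $\epsilon M^2$ is below a certain constant, then $T_ka_k\le M_0$. That constant, $M_0$, and all implied constants are independent of $M$, $\epsilon$, $k$, $\delta$, and the forgetting factors.

Put $\beta_j=8c_0w_j\tau_ja_j$. For $j<k$ we have $\beta_j\le16c_0\epsilon M\delta\tau_j$, so $\sum_{j<k}\beta_j\le1$ by (7) when $\epsilon M^2$ is small. Lemma 1 then gives

$$\ell_j^2\le4w_j\tau_ja_j^2=O(\epsilon M^2),\qquad \eta_j=O(\sqrt\epsilon\,M),\qquad j<k.$$

We have $\Lambda_j\succeq I/2$ and $\|\Lambda_{j+1}\Lambda_j^{-1}\|\le(\lambda_{j+1}/\lambda_j)^m$, and the product of these ratios is at most 2. Thus (8) implies

$$a_j\le4a_0\prod_{i<j}(1-\alpha_iq_i+\beta_i),\qquad j\le k. \tag{17}$$

Since $\sum_{i<j}\alpha_i\le\log T_j$, (12) and (17) give $a_j=O(T_j^{-p})$ for $j\le k$ when $\epsilon M^2$ is small. Consequently,

$$\sum_{i=j}^{k-1}\ell_i\le2\Big(\sum_i\delta\tau_i\Big)^{1/2}\Big(\sum_{i=j}^{k-1}(T_{i+1}-T_i)a_i^2\Big)^{1/2}=O(T_j^{1/2-p}). \tag{18}$$

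It follows that $d_j=O(T_j^{1/2-p})$ for $j<k$, and hence $\sum_{j<k}\alpha_jd_j=O(1)$. By (13), the $i$th factor in (17) is at most $(1-\alpha_i)(1+2c_1\alpha_id_i+2\beta_i)$. As $\prod_{i<k}(1-\alpha_i)=1/T_k$, we obtain $T_ka_k\le M_0$.

Choose $M=\max\{1,a_0,M_0\}$ and then $\epsilon$. Induction gives the rate for all $k$, and (18) gives the convergence of $\{x^k\}$. □

## 4. Divergence of the EKF.

The next proposition shows that the threshold and both exponents of Proposition 1(b) are best possible.

PROPOSITION 3. *Let $2\le r<n$, $K>K_r$, and $\gamma<p<1/2$. There exist a $C^\infty$ function $g:\Re^n\to\Re^r$, a nonempty open set $X\subset\Re^n$, and $\bar\lambda<1$ such that, for every grouping of the components of $g$ into data blocks:*

(a) *Assumption A($K$) holds.*

(b) *For every sequence of forgetting factors with $\liminf\lambda_k>\bar\lambda$ and every sufficiently large $\delta$, the EKF started from any $x^0\in X$ with $H^0=\delta I$ satisfies $g(x^k)\to0$ and, for all large $k$,*

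$$\|g(x^k)\|\ge t_k^{-p},\qquad \|x^k\|\ge t_k^{1/2-p}.$$

Part (b) covers $\lambda_k\equiv1$, all the schedules of [Ber96, Proposition 2], and all constant factors near 1. Once the schedule and $\delta$ are fixed, a linear change of variables replaces $\delta I$ by any prescribed positive definite matrix.

It suffices to treat $n=r+1$, since we can add variables on which $g$ does not depend. We first construct an attracting self-similar orbit of an idealized system. We then transfer it to the differential equation associated with (4),

$$\dot x=-A^{-1}J(x)'g(x),\qquad \dot A=J(x)'J(x), \tag{19}$$

and finally to the EKF.

Fix $K_0\in(K_r,K)$ so close to $K$ that $\gamma_0=r/(1+(r-1)K_0)$ is less than $p$. Let $D=\operatorname{diag}(1,\sqrt{K_0},\dots,\sqrt{K_0})$. Write $x=(\xi,y)\in\Re\times\Re^r$. Near the trajectories, the function will have the form

$$g(\xi,y)=B(\xi)y-b(\xi),\qquad B(\xi)=De^{S(\xi)}, \tag{20}$$

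with $S(\xi)$ skew-symmetric. Let $\sigma=\partial g/\partial\xi$ and, for a parameter $\varepsilon>0$, write

$$A=\begin{pmatrix}\varepsilon h&\varepsilon c'\\ \varepsilon c&V\end{pmatrix},\qquad Z=(y,c,V).$$

Block elimination turns (19) into

$$\begin{gathered}
\dot\xi=\frac{c'V^{-1}B'g-\sigma'g/\varepsilon}{h-\varepsilon c'V^{-1}c},\qquad \dot y=-V^{-1}(B'g+\varepsilon c\,\dot\xi),\\
\dot c=B'\sigma/\varepsilon,\qquad \dot V=B'B,\qquad \dot h=\|\sigma\|^2/\varepsilon.
\end{gathered} \tag{21}$$

Let $N=2r$, and let $u_1,\dots,u_N$ be the signed coordinate vectors $e_1,-e_1,\dots,e_r,-e_r$. Because $r\ge2$, there are skew-symmetric matrices $S_i$ with $e^{S_i}u_i=e_1$. Put $S_{N+1}=S_1$, $B_i=De^{S_i}$, and $G_i=B_i'B_i$. Then

$$B_iu_i=e_1,\qquad B_i'e_1=u_i,\qquad G_i=K_0I-(K_0-1)u_iu_i',$$

$$\frac1N\sum_iu_i=0,\qquad \frac1N\sum_iu_iu_i'=\frac Ir,\qquad \frac1N\sum_iG_i=\frac I{\gamma_0}. \tag{22}$$

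The idealized system depends on a small parameter $\Delta>0$. It passes alternately through *stages*, in which the Jacobian is constant, and *turns*, in which the Jacobian rotates.

In stage $i$ we have $g=B_iy-b_i$ for a vector $b_i$ to be chosen, and

$$\dot y=-V^{-1}B_i'g,\quad \dot c=u_i,\quad \dot V=G_i,\quad \dot h=0,\quad \dot\xi=\nu_i:=\frac{c'V^{-1}B_i'g-e_1'g}{h}. \tag{23}$$

The stage ends when $\xi$ has advanced by a prescribed length $l_i$. Equations (23) are the limit of (21) with $\sigma=\varepsilon e_1$ as $\varepsilon\to0$.

Turn $i$ follows stage $i$. It is specified by a center $y_i$ and an amplitude $v_i\in[1/2,2]$. For $0\le s\le1$, let

$$B_i(s)=De^{(1-s)S_i+sS_{i+1}},\qquad \omega(s)=\sqrt2\cos\big(2\pi\lceil\Delta^{-2}\rceil s\big),$$

$$\phi_i(s,y)=B_i(s)(y-y_i)-v_i\Big(e_1-\Delta^2\int_0^s\big(e_1+\omega(u)e_2\big)\,du\Big).$$

The turn leaves $Z$ unchanged and multiplies $h$ by $e^{\Gamma_i(y)}$, where

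$$\Gamma_i(y)=\int_0^1\frac{\|\partial_s\phi_i\|^2}{-\phi_i'\,\partial_s\phi_i}\,ds. \tag{24}$$

Lemma 6 will derive this rule from (21). The purpose of the oscillation $\omega$ is to make $\Gamma_i$ insensitive to $y$.

LEMMA 4. *For small $\Delta$, the denominator in (24) is positive for all $s$ and all $y$ in a neighborhood of $y_i$. Moreover $\Gamma_i(y_i)=O(\Delta^2)$ and $\nabla\Gamma_i(y_i)=O(\Delta^2)$, uniformly in $y_i$ and $v_i$.*

*Proof.* At $y=y_i$ we have $\phi_i=-v_ie_1+O(\Delta^2)$ and $\partial_s\phi_i=v_i\Delta^2(e_1+\omega e_2)$. The denominator equals $v_i^2\Delta^2(1+O(\Delta^2))$, and the numerator equals $v_i^2\Delta^4(1+\omega^2)$. This proves the first two claims. Differentiation under the integral gives

$$\nabla\Gamma_i(y_i)=\frac1{v_i}\int_0^1\Big(\frac{dB_i(s)}{ds}\Big)'\big[(1-\omega^2)e_1+2\omega e_2\big]\,ds+O(\Delta^2).$$

Both $\omega$ and $1-\omega^2=-\cos(4\pi\lceil\Delta^{-2}\rceil s)$ have antiderivatives of size $O(\Delta^2)$, and $B_i(s)$ does not depend on $\Delta$. Integration by parts completes the proof. □

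We choose $b_i,l_i,y_i,v_i$ by following a reference orbit. It starts from

$$Z^*=(y_0,\,0,\,I/\gamma_0),\qquad h=1,$$

and spends time $\Delta/N$ in each stage. The vector $y_0$ is determined below. Put $b_1=B_1y_0+e_1$, so that the initial residual is $-e_1$.

The matrix $V$ stays diagonal along this orbit. Hence a residual of the form $-ve_1$ keeps that form during stage $i$, with

$$\dot y=\frac{v\,u_i}{u_i'Vu_i},\qquad \dot v=-\frac{v}{u_i'Vu_i}.$$

Let $y_i$ and $v_i$ be the values of $y$ and $v$ at the end of stage $i$, and let $l_i$ be the advance of $\xi$ during that stage. Set

$$b_{i+1}=B_{i+1}y_i+(1-\Delta^2)v_ie_1.$$

The next stage then starts with residual $-(1-\Delta^2)v_ie_1$, and for all $y$,

$$\phi_i(0,y)=B_iy-b_i,\qquad \phi_i(1,y)=B_{i+1}y-b_{i+1}. \tag{25}$$

The functions $v,c,V,h$ and the increments of $y$ do not depend on $y_0$. By (22) and Lemma 4, after the last turn we have

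$$c=0,\qquad V=(1+\Delta)I/\gamma_0,\qquad h=\bar h=1+O(\Delta^2),$$

$$v=\rho:=(1-\Delta^2)v_N=1-\gamma_0\Delta+O(\Delta^2).$$

The total displacement of $y$ is $(\gamma_0\Delta/N)\sum_iu_i+O(\Delta^2)=O(\Delta^2)$. We let $y_0$ be this displacement divided by $\rho-1$. Then

$$y_0=O(\Delta),\qquad y_N=\rho y_0,\qquad b_{N+1}=\rho b_1. \tag{26}$$

Along the reference orbit, $b_i=e_1+O(\Delta)$ and $\nu_i=1+O(\Delta)$, so $l_i=\Delta/N+O(\Delta^2)$. Finally, define

$$\mu=\rho\sqrt{(1+\Delta)/\bar h}=1+(\tfrac12-\gamma_0)\Delta+O(\Delta^2). \tag{27}$$

Since $\gamma_0<1/2$, we have $\mu>1>\rho$ for small $\Delta$.

We will impose the symmetry

$$S(\mu\xi)=S(\xi),\qquad b(\mu\xi)=\rho\,b(\xi). \tag{28}$$

It gives $g(Ex)=\rho g(x)$, where $E=\operatorname{diag}(\mu,\rho I)$. For any $\theta>0$, the rescaling

$$(x,A)\mapsto\big(E^{-1}x,\ EAE/(\rho^2\theta)\big) \tag{29}$$

then preserves (19) if time is divided by $\theta$, and preserves (4) if the weights are divided by $\theta$. We always take $\theta=\mu^2h/\rho^2$. This resets $h$ to 1 and acts on $Z$ by

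$$(y,c,V)\mapsto\Big(\frac y\rho,\ \frac{\rho c}{\mu h},\ \frac{\rho^2V}{\mu^2h}\Big). \tag{30}$$

For $Z$ near $Z^*$, let $\Pi(Z)$ be the result of starting from $Z$ with $h=1$, passing through the $N$ stages and turns with the parameters just chosen, and applying (30). The map $\Pi$ is smooth near $Z^*$, and $\Pi(Z^*)=Z^*$ by (26) and (27).

LEMMA 5. *For all sufficiently small $\Delta$, the derivative of $\Pi$ at $Z^*$ has spectral radius less than 1.*

*Proof.* With $\xi$ as the independent variable, stage $i$ reads

$$\frac{dZ}{d\xi}=\frac1{\nu_i}\big(-V^{-1}B_i'g,\ u_i,\ G_i\big).$$

We linearize at $Z=(0,0,I/\gamma_0)$, $h=1$, $b_i=e_1$, which is within $O(\Delta)$ of the reference orbit. There $\nu_i=1$, and a perturbation $(\tilde y,\tilde c,\tilde V)$ changes $\nu_i$ by $-\chi_i$, where $\chi_i=u_i'(\tilde y+\gamma_0\tilde c)$. The linearized right-hand side is

$$\big(-\gamma_0G_i\tilde y-\gamma_0^2\tilde Vu_i+\gamma_0\chi_iu_i,\ \ \chi_iu_i,\ \ \chi_iG_i\big).$$

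Opposite vectors $u_i$ have the same $G_i$. By this and (22), the average over $i$ is

$$\Big(-\tilde y+\frac{\gamma_0}r(\tilde y+\gamma_0\tilde c),\ \ \frac1r(\tilde y+\gamma_0\tilde c),\ \ 0\Big).$$

By Lemma 4, the derivative of $h$ with respect to the initial $Z$ is $O(\Delta^2)$ throughout. Up to $O(\Delta^2)$, the three factors in (30) are $1+\gamma_0\Delta$, $1-\Delta/2$, and $1-\Delta$. The derivative of $\Pi$ is therefore $I+\Delta\mathcal L+O(\Delta^2)$, where $\mathcal L$ acts as $-1$ on $\tilde V$ and acts on each coordinate pair $(\tilde y_j,\tilde c_j)$ by

$$\begin{pmatrix}\gamma_0-1+\gamma_0/r&\gamma_0^2/r\\ 1/r&\gamma_0/r-1/2\end{pmatrix}.$$

The trace of this matrix is $\gamma_0+2\gamma_0/r-3/2<0$. Since $r\ge2$, its determinant satisfies

$$\frac{1-\gamma_0}2-\frac{\gamma_0}r\Big(\frac32-\gamma_0\Big)\ \ge\ \frac12\Big(\frac12-\gamma_0\Big)(2-\gamma_0)>0.$$

All eigenvalues of $\mathcal L$ thus have negative real part, and the lemma follows. □

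Fix such a $\Delta$. In a suitable norm, $\Pi$ maps every sufficiently small closed ball $\mathcal B$ about $Z^*$ into its interior. We take $\mathcal B$ so small that, along all idealized orbits starting in it, the $\nu_i$ and the denominators in (24) are positive, and

$$\|y\|<1,\qquad \tfrac12<\|g\|<2,\qquad |h_{\rm final}-\bar h|<\Delta^2. \tag{31}$$

Here $g$ means $\phi_i$ during a turn. We also require the denominator of turn $N$ to be positive at $\rho y$ for every $(y,c,V)\in\mathcal B$. This is possible because $\rho y_0=y_N$.

LEMMA 6. *There exist $\varepsilon>0$, $\xi_0>0$, and $C^\infty$ functions $S,b$ on $(0,\infty)$ that satisfy (28) and have the following property. Every solution of (19)–(20) that starts with $\xi=\xi_0$, $h=1$, and $Z\in\mathcal B$ reaches $\xi=\mu\xi_0$. On the way, $A\succ0$, $\dot\xi>0$, and (31) hold. The image of its final state under (30) lies in the interior of $\mathcal B$.*

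*Proof.* Let $\xi_0=(\sum_il_i+N\varepsilon)/(\mu-1)$. Divide $[\xi_0,\mu\xi_0]$ into consecutive intervals of lengths $l_1,\varepsilon,\dots,l_N,\varepsilon$. Writing $\xi^-$ for the left endpoint of the current interval, define

$$g=B_iy-b_i+\varepsilon(\xi-\xi^-)e_1$$

on the $i$th stage interval, and

$$g=\phi_i(s,y)+\varepsilon l_i(1-s)e_1,\qquad s=(\xi-\xi^-)/\varepsilon,$$

on the $i$th turn interval. This function has the form (20). By (25) and (26), the rule (28) extends $S$ and $b$ to continuous, piecewise smooth functions on $(0,\infty)$.

On a stage interval $\sigma=\varepsilon e_1$, so (21) is a regular perturbation of (23). On a turn interval $\sigma=\partial_sg/\varepsilon$, and

$$\kappa:=\varepsilon^2\dot\xi=\frac{\varepsilon^2c'V^{-1}B'g-g'\partial_sg}{h-\varepsilon c'V^{-1}c}.$$

Near the idealized orbits, $\kappa$ is bounded away from zero for small $\varepsilon$. With $s$ as the independent variable, (21) becomes

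$$\frac{dh}{ds}=\frac{\|\partial_sg\|^2}{\kappa},\qquad \frac{dc}{ds}=\frac{\varepsilon B'\partial_sg}{\kappa},\qquad \frac{dV}{ds}=\frac{\varepsilon^3B'B}{\kappa},$$

$$\frac{dy}{ds}=-V^{-1}\Big(\frac{\varepsilon^3B'g}{\kappa}+\varepsilon^2c\Big).$$

These equations are smooth at $\varepsilon=0$, where they give exactly the rule (24). By continuous dependence on parameters and compactness of $\mathcal B$, all the asserted properties except smoothness hold for small $\varepsilon$. Positive definiteness follows from $V\succ0$ and $h>\varepsilon c'V^{-1}c$. Fix such an $\varepsilon$.

Now mollify $S$ and $b$ in the variable $\log\xi$ with a nonnegative kernel. This preserves (28) and skew-symmetry. As the kernel shrinks, $S$ and $b$ converge locally uniformly. Their derivatives remain locally bounded and converge away from the corners. Near a corner, the derivatives approach the segment joining the two one-sided values.

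In (21), $\dot\xi$ is an affine function of these derivatives. Along the orbits it is positive for both one-sided values at every corner. At $\xi_0$ this uses the last requirement on $\mathcal B$, and at $\mu\xi_0$ it uses the fact that the rescaled final state lies in $\mathcal B$. Hence $\dot\xi$ stays bounded away from zero near the orbits after mollification.

With $\xi$ as the independent variable, the right-hand sides are therefore uniformly bounded, uniformly Lipschitz in the state, and convergent except at finitely many values of $\xi$. Gronwall's inequality shows that the solutions converge, uniformly over $\mathcal B$. A sufficiently narrow kernel thus preserves all the properties. □

*Proof of Proposition 3.* We first run the EKF on the function of Lemma 6. Let $\mathcal N$ be the compact set of states with $h=1$, $Z\in\mathcal B$, and $|\xi-\xi_0|\le\zeta$. Interiors are taken relative to the hyperplane $h=1$. For small $\zeta>0$, every solution of (19) starting in $\mathcal N$ has the following properties:

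- it stays in $\{\xi>\xi_0/2\}$ and satisfies (31) until it crosses $\xi=\mu\xi_0$;
- the crossing is transversal and occurs before a fixed time $\bar t/2$;
- the crossing state, rescaled by (29), lies in a fixed compact subset of the interior of $\mathcal N$.

On a compact neighborhood of these solutions, one cycle of (4) with weight $w$ and factor $\lambda$ is the map

$$(x,A)\mapsto(x,A)+w\big(-A^{-1}J'g,\ J'J\big)+O\big(w^2+w(1-\lambda)\big).$$

This holds uniformly over the finitely many groupings into blocks. The standard error bound for Euler's method now provides $\epsilon_1>0$ with the following property.

(P) *Suppose that the EKF starts in $\mathcal N$, that its weights have infinite sum, and that every cycle begun before their sum reaches $\bar t$ has $w\le\epsilon_1$ and $1-\lambda\le\epsilon_1$. Then some cycle ends with $\xi\ge\mu\xi_0$ before the sum reaches $\bar t$. Up to the end of the first such cycle, $\xi>\xi_0/2$ and (31) hold, also at the intermediate points. The state at that moment, rescaled by (29), lies in $\mathcal N$.*

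Let $\bar H=\operatorname{diag}(\varepsilon,I/\gamma_0)$ and $H^0=\delta\bar H$. Let $X$ be an open ball about $(\xi_0,y_0)$ whose closure, paired with $\bar H$, lies in the interior of $\mathcal N$. Let $\bar\lambda<1$ be close to 1, and suppose that $\lambda_k\ge\bar\lambda$ for $k\ge k_0$.

As $\delta\to\infty$, we have $(x^{k_0},A_{k_0}/\delta)\to(x^0,\bar H)$ uniformly on $X$, and $\alpha_{k_0-1}\to0$. So for large $\delta$ there is a scalar $\Theta_0>0$ with $(x^{k_0},A_{k_0}/\Theta_0)\in\mathcal N$. By (5), we also have $\alpha_k\le1-\bar\lambda^m$ for all $k\ge k_0$.

We construct inductively indices $k_j$ and scalars $\Theta_j$ such that

$$\big(E^{-j}x^{k_j},\ E^jA_{k_j}E^j/(\rho^{2j}\Theta_j)\big)\in\mathcal N. \tag{32}$$

Each row of $B(\xi)$ has squared norm 1 or $K_0$. So cycle $k$ increases the trace of the $y$-block of $A_k$ by an amount between $w_k$ and $rK_0w_k$. Consequently, (32) implies that $t_{k_j}/\Theta_j$ lies between two positive constants that depend only on $\mathcal N$, $r$, and $K_0$.

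In the variables of (32), the weights are $w_k/\Theta_j$. As long as $t_k\le t_{k_j}+\bar t\,\Theta_j$, they satisfy

$$w_k/\Theta_j\le2\alpha_k\big(t_{k_j}/\Theta_j+\bar t\,\big)=O(1-\bar\lambda^m).$$

We may therefore fix $\bar\lambda$, independently of the schedule, $\delta$, and $j$, so that (P) applies. It yields $k_{j+1}$ and $\Theta_{j+1}$, and by (27) and (31),

$$\Theta_{j+1}/\Theta_j=\mu^2h_{\rm final}/\rho^2=1+\Delta+O(\Delta^2).$$

For $k_j\le k\le k_{j+1}$, the quantities $t_k$, $\|g(x^k)\|$, and $\|x^k\|$ are within constant factors of $\Theta_j$, $\rho^j$, and $\mu^j$, respectively. Hence

$$\begin{aligned}
\log t_k&=j\Delta\big(1+O(\Delta)\big)+O(1),\\
\log\|g(x^k)\|&=-j\Delta\big(\gamma_0+O(\Delta)\big)+O(1),\\
\log\|x^k\|&=j\Delta\big(\tfrac12-\gamma_0+O(\Delta)\big)+O(1).
\end{aligned}$$

The terms $O(1)$ are bounded in $j$, and the constants in $O(\Delta)$ depend only on $r$, $K_0$, and the $S_i$. Since $\gamma_0<p$, the conclusions of (b) hold if $\Delta$ was chosen small enough.

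It remains to define $g$ on all of $\Re^{r+1}$. The iterates stay in $\{\xi>\xi_0/2,\ \|y\|<1\}$, and we leave $g$ unchanged there. Multiply $S$ and $b$ by a smooth cutoff that equals 0 for $\xi\le\xi_0/4$ and 1 for $\xi\ge\xi_0/2$. By (28) and $\mu>1>\rho$, the resulting functions and their derivatives are bounded on $\Re$.

Let $\chi_0$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For a small $\beta>0$, put $\chi(y)=\chi_0(\beta\log\|y\|)$, with $\chi(0)=1$, and set

$$g(\xi,y)=De^{\chi(y)S(\xi)}y-\chi(y)b(\xi).$$

Outside the cylinder $\|y\|\le e^{1/\beta}$, this is the linear function $Dy$. Inside it, $g$ and its first two derivatives are bounded. Thus $J$ and all $J_i'g_i$ are Lipschitz continuous.

Since $\max\{1,\|y\|\}\,\|\nabla\chi(y)\|=O(\beta)$, we have $\partial g/\partial y=De^{\chi S}+O(\beta)$ uniformly on $\Re^{r+1}$. For $Q=\operatorname{diag}(\beta_1,I)$ it follows that

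$$JQJ'=D^2+O(\beta)+\beta_1\sigma\sigma',$$

and $\sigma$ is bounded once $\beta$ is fixed. The eigenvalues of $D^2$ are 1 and $K_0<K$. Choosing $\beta$ and then $\beta_1>0$ small, and multiplying $Q$ by a scalar, we obtain (2).

Finally, the change of variables $\tilde x=\bar H^{1/2}x$ turns $H^0$ into $\delta I$. It preserves Assumption A($K$) and changes $\log\|x^k\|$ by a bounded amount. □

## 5. Conclusions.

For $2\le r<n$, Assumption A($K$) guarantees bounded iterates for the EKF without forgetting exactly when $K\le2+1/(r-1)$. In that range the iterates converge to a solution at the residual rate of a linear problem. This happens although $H^k/k$ tends to a singular matrix, so that the eigenvalue growth used in [Ber96] fails. Beyond that range the boundedness hypothesis cannot be removed, even for smooth zero-residual problems that steepest descent solves at a linear rate. Neither a large initial matrix nor forgetting factors tending to 1 prevents the escape.

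Our examples describe the worst case, and we make no claim about how often this behavior occurs in network training. We have not settled the borderline $K=K_r$ in the presence of forgetting, nor the case of forgetting factors far from 1.

## REFERENCES

[AMA05] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[BeL26] M. Besançon and T. Q. Le, *On the iterate convergence of AdaGrad for generalized smooth convex optimization*, arXiv:2608.00482, 2026.

[Ber96] D. P. Bertsekas, *Incremental least squares methods and the extended Kalman filter*, SIAM J. Optim., 6 (1996), pp. 807–822.

[CGH19] T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang, and L. Wang, *Gram–Gauss–Newton method: Learning overparameterized neural networks for regression problems*, arXiv:1905.11675, 2019.

[Car10] E. Carlen, *Trace inequalities and quantum entropy: An introductory course*, Contemp. Math., 529 (2010), pp. 73–140.

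[Dav76] W. C. Davidon, *New least squares algorithms*, J. Optim. Theory Appl., 18 (1976), pp. 187–197.

[GBB20] A. Goel, A. L. Bruce, and D. S. Bernstein, *Recursive least squares with variable-direction forgetting: Compensating for the loss of persistency*, arXiv:2003.03523, 2020.

[GOP15] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, *A globally convergent incremental Newton method*, Math. Program., 151 (2015), pp. 283–313.

[GoS84] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction and Control*, Prentice–Hall, Englewood Cliffs, NJ, 1984.

[Kre02] A. J. Krener, *The convergence of the extended Kalman filter*, arXiv:math/0212255, 2002.

[Lju77] L. Ljung, *Analysis of recursive stochastic algorithms*, IEEE Trans. Automat. Control, 22 (1977), pp. 551–575.

[Lju79] L. Ljung, *Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems*, IEEE Trans. Automat. Control, 24 (1979), pp. 36–50.

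[MBD20] L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400, 2020.

[MYF03] H. Moriyama, N. Yamashita, and M. Fukushima, *The incremental Gauss–Newton algorithm with adaptive stepsize rule*, Comput. Optim. Appl., 26 (2003), pp. 107–141.

[OyS19] S. Oymak and M. Soltanolkotabi, *Overparameterized nonlinear learning: Gradient descent takes the shortest path?*, Proc. International Conference on Machine Learning, 2019; arXiv:1812.10004.

[Pap82] T. N. Pappas, *Solution of Nonlinear Equations by Davidon's Least Squares Method*, M.S. thesis, Massachusetts Institute of Technology, 1982.

[ZLL24] Z. Zhou, Z. Liu, C. Liu, and L. Luo, *Incremental Gauss–Newton methods with superlinear convergence rates*, arXiv:2407.03195, 2024.

[ZMG19] G. Zhang, J. Martens, and R. Grosse, *Fast convergence of natural gradient descent for overparameterized neural networks*, Advances in Neural Information Processing Systems, 2019; arXiv:1905.10961.
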